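\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\begin{document}

\title{Non-integer cavity fields at every finite level of replica symmetry breaking: the $\pm J$ Bethe lattice spin glass with connectivity three or even}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero temperature cavity method for the $\pm J$ spin glass on the Bethe lattice is usually run with integer fields. We study the cost of this restriction at an arbitrary number $r$ of steps of replica symmetry breaking. Let $U_r^\Z$ and $U_r$ be the best $r$ step lower bounds on the ground state energy, with integer and with real fields. For connectivity three, and for every even connectivity from four on, we prove that $U_r^\Z<U_r\le U_{r+1}^\Z$ for all $r\ge0$, and that the field distribution of every optimal $r$ step solution has a continuous (atomless) part. On these lattices no finite number of steps gives the exact energy. For every connectivity from three on, we prove that the two sequences have the same limit, and that a solution with finitely many steps and non-integer fields is never exact. For odd connectivities from five on, the strict inequality is obtained only at $r=0$.
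\end{abstract}

\section{Introduction}

When the couplings of a spin glass are $\pm1$, all energy differences are integers. M\'ezard and Parisi \cite{MP} used this fact to solve the cavity equations on the Bethe lattice directly at zero temperature, with integer fields, in the replica symmetric (RS) approximation and with one step of replica symmetry breaking (RSB). They also pointed out a difficulty. At both levels, the finite temperature computation \cite{MP01} does not tend to the integer one as $T\to0$: part of the weight stays between the integers. They suggested (\cite{MP}, sect.~III~B and appendix~A) that such fields signal an incorrect solution, and that the effect should go away with full RSB.

The non-integer RS solutions have a long history \cite{Katsura,Bleher,CKR}. Beyond RS, the stability of integer one step solutions has been examined, model by model, through the propagation of changes of the messages \cite{bugs}. On the rigorous side, every level of the hierarchy gives a lower bound on the energy \cite{interp,LO}, and for Poisson connectivities the whole hierarchy is now known to give the exact free energy \cite{formula}. The work closest to ours is that of Harangi \cite{Harangi} on the maximum cut, which has the same functional for symmetric order parameters. For connectivities three to seven he found numerically that the factorized integer one step bound \cite{CLMS} is improved by half-integer fields, and also by a second step. For the Sherrington--Kirkpatrick model, Auffinger, Chen and Zeng \cite{ACZ} proved that infinitely many steps are needed at zero temperature. We know of no earlier result on the values of the fields at an arbitrary level.

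Our aim is to find how far the integer computation can be pushed. We show, for connectivity three or even, that it is \emph{never} optimal at its own level: whatever the number of steps, real fields give a strictly better bound, and the best field distribution has a continuous part. One more step with integer fields makes up for the whole loss. We also prove, for all connectivities from three on and any finite number of steps, that non-integer fields do signal an incorrect solution.

Sect.~\ref{gen} defines the hierarchy and states the results. Solutions with non-integer fields are studied in sect.~\ref{nonint}, and those with integer fields in sect.~\ref{int}. Sect.~\ref{concl} lists what remains open. Three appendices deal with the positivity of the link term and the existence of solutions (A), the limit of a large RSB parameter (B), and two strict inequalities (C).

\section{Generalities}\label{gen}

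\subsection{The hierarchy of bounds}

The lattice is the random graph with $N$ sites and fixed connectivity $d=k+1\ge3$, in the configuration model. The Hamiltonian is $-\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j$, with independent uniform signs $J_{ij}$. We write $E_N$ for the mean ground state energy and $U=\liminf E_N/N$.

Put $[x]=\max(-1,\min(1,x))$. A cavity field $h$ sends through a link the value $u=J[h]\in[-1,1]$, and we work with these values. The energy shifts are expressed through
\[
F(u_1,\dots,u_m)=\Big|\sum_i u_i\Big|-\sum_i|u_i| ,
\]
which satisfies, with $S=u_1+\dots+u_j$,
\begin{equation}\label{Fid}
\begin{gathered}
F(u_1,\dots,u_m)=F(u_1,\dots,u_j)+F(S,u_{j+1},\dots,u_m),\\
F(u,S)=F(u,[S])\quad\text{if } |u|\le1 .
\end{gathered}
\end{equation}

An \emph{$r$ step message} is a sequence of random variables $x_0,\dots,x_r$, its levels, together with a bounded real function $u$ of them, its value. Level $0$ describes the fluctuations from site to site, and level $r$ the choice of a state. Take the law of $u$ given the levels below $r$, then the law of this law given the levels below $r-1$, and so on. This ends with an $(r+1)$-fold nested probability distribution $P$, the \emph{type} of the message. The message is \emph{symmetric} if its type is invariant under $u\to-u$.

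Fix $0=\mu_0<\mu_1<\dots<\mu_r$. For a finite family of independent messages, let $\cF_j$ be generated by their levels up to $j$. For a bounded function $W$ of all the variables, define
\[
W_r=W,\qquad W_{j-1}=\frac1{\mu_j}\log\E\big(e^{\mu_jW_j}\mid\cF_{j-1}\big),\qquad M(W)=\E W_0 .
\]
If $W$ is a function of the values, $M(W)$ depends only on the types. A \emph{trial} consists of parameters $\mu_1,\dots,\mu_r$ and a symmetric type $P$ with values in $[-1,1]$. It is \emph{integer} if the values lie in $\{-1,0,1\}$. Its energy is
\begin{equation}\label{Phi}
\Phi=-\frac d2-M\big(F(u_1,\dots,u_d)\big)+\frac d2\,M\big(F(u_1,u_2)\big),
\end{equation}
with independent messages of type $P$. We call $U_r$ the supremum of $\Phi$ over the $r$ step trials, and $U_r^\Z$ the supremum over the integer ones. For $r=0,1$, (\ref{Phi}) is the functional of \cite{MP}, once the factors $e^{\mu|h_i|}$ are absorbed into the order parameter by rule (R1) below. For instance, with $k=2$ and $r=0$, the uniform law on $\{-1,0,1\}$ gives $-23/18$.

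We use the interpolation bound in the form of Theorem 3 of \cite{LO}. For our model it says the following. Take $\beta>\mu_r$, independent $r$ step messages $h_i$ of a common type, and independent uniform signs $J_i,J$ placed at level $0$. Then $(\beta N)^{-1}\E\log Z_N$ is at most
\[
M\Big(\frac1\beta\log\sum_{\sigma}\prod_{i=1}^d\frac{\cosh\beta(h_i+J_i\sigma)}{\cosh\beta h_i}\Big)
-\frac d2M\Big(\frac1\beta\log\frac{\sum_{\sigma,\sigma'}e^{\beta(J\sigma\sigma'+h_1\sigma+h_2\sigma')}}{4\cosh\beta h_1\cosh\beta h_2}\Big)+o_N(1).
\]
The first two terms add up to $-\Phi+O(1/\beta)$, uniformly, for the trial with values $J_i[h_i]$. Hence $U_r\le U$. The same estimate shows that $U_r$ is the $T\to0$ limit of the best $r$ step free energy at temperature $T$. So $U_r-U_r^\Z$ measures the disagreement discussed in appendix~A of \cite{MP}.

\subsection{Reweighting and iteration}

Let $\PP_W$ be the law with density $\exp\sum_{j\ge1}\mu_j(W_j-W_{j-1})$. The ratio of the densities of $\PP_W$ and $\PP_{W'}$ lies between positive constants which depend only on the $\mu_j$ and on $\sup|W-W'|$. We say that such laws are \emph{comparable}. Three rules follow by backward induction on the level.

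\begin{itemize}
\item[(R1)] \emph{One may reweight in stages.} Let $W^1,W^2,\dots$ depend on disjoint groups of messages. Then $M(\sum_aW^a+W)=\sum_aM(W^a)+M'(W)$, where $M'$ is computed with independent groups of laws $\PP_{W^a}$. Reweighting these by $W$ gives $\PP_{\sum_aW^a+W}$.
\item[(R2)] $M(W+\Delta)=M(W)+\E_W\Delta+O(\E_W\Delta^2)$, with a constant depending only on the $\mu_j$ and on a bound for $|\Delta|$.
\item[(R3)] $\mu_j^2\,\partial M(W)/\partial\mu_j$ is the $\PP_W$-average of the relative entropy of the reweighted law of level $j$ given $\cF_{j-1}$, with respect to the original one.
\end{itemize}

By (R1) we may build trials from \emph{weighted} messages. If each message carries a bounded function $f$ of its variables, and $\sum_if_i$ is added to $F$ in both terms of (\ref{Phi}), the terms $M(f)$ cancel. What remains is the energy of the message with law $\PP_f$. In particular the conditional measure at the last level need not be normalised.

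The iteration takes $k$ independent messages of type $P$, reweights them by $F(u_1,\dots,u_k)$, and returns the value $[u_1+\dots+u_k]$. Call the resulting type $\Psi P$. A trial is a \emph{solution} if $\Psi P=P$, and it is \emph{optimal} if $\Phi=U_r$.

We write $\E_m,\PP_m$ for $m$ messages of type $P$ reweighted by $F(u_1,\dots,u_m)$, and $s$ for the sum of their values. For a solution, (\ref{Fid}) and (R1) show that a site is a link in disguise:
\begin{equation}\label{sitelink}
(u_1,[s-u_1])\text{ under }\PP_d\quad\text{is distributed as}\quad(u_1,u_2)\text{ under }\PP_2 .
\end{equation}
This holds jointly with the nested conditional laws of the two values. Finally, $\overline P$ denotes the law of $u$ averaged over all levels. The law of the values under $\PP_m$ is comparable to $\overline P^{\otimes m}$. For a solution, $\overline P$ is thus comparable to the law of $[u_1+\dots+u_k]$ under $\overline P^{\otimes k}$.

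\subsection{Results}

\begin{theorem}\label{T1}
Let $k\ge2$ and $r\ge0$.
\begin{itemize}
\item[(a)] $U_r^\Z\le U_r\le U_{r+1}^\Z\le U$.
\item[(b)] For an optimal $r$ step solution, $\overline P$ has no atom outside $\{-1,0,1\}$.
\item[(c)] If an optimal $r$ step solution is not integer, the atomless part of $\overline P$ has support $[-1,1]$, and $U_{r+1}>U_r$.
\end{itemize}
In particular an $r$ step solution with $\Phi=U$ must be integer.
\end{theorem}

\begin{theorem}\label{T2}
Let the connectivity $d\ge3$ be three or even. For every $r\ge0$ an optimal $r$ step solution exists, and for each such solution $\overline P$ has an atomless part with support $[-1,1]$. Moreover
\[
U_0^\Z<U_0\le U_1^\Z<U_1\le U_2^\Z<U_2\le\dots\le U ,
\]
so that $U_r<U$ for all $r$. The assertions for $r=0$ hold at every connectivity $d\ge3$.
\end{theorem}

The proofs use three general facts, established in appendices A and B. For two independent messages put $V(A,B)=M(F(u_A,u_B))$, and extend $V$ bilinearly to formal linear combinations. A mixture at level $0$ then acts as the corresponding convex combination.

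\begin{lemma}\label{pos}
$V$ is negative semidefinite on symmetric messages with bounded values.
\end{lemma}

\begin{lemma}\label{sol}
Given an optimal trial, there is an optimal solution with the same parameters, which is integer if the trial is.
\end{lemma}

\begin{lemma}\label{comp}
$U_r\le U^\Z_{r+1}$. If $r=0$ or $U_r>U_{r-1}$, every sequence of $r$ step trials with $\Phi\to U_r$ has a subsequence converging weakly to an optimal trial.
\end{lemma}

Theorem \ref{T1}(a) follows from Lemma \ref{comp} and the interpolation bound.

\section{Solutions with non-integer fields}\label{nonint}

In this section $k\ge2$ is arbitrary and $P$ is an optimal $r$ step solution.

\subsection{Atoms sit on the integers}

Suppose that $\overline P$ has an atom at some $x\notin\Z$. We add noise at the last level, replacing $u$ by $u'=[u+\epsilon g]$ with $g$ an independent standard Gaussian variable. This is done always when $u\notin\Z$, with probability $\alpha$ when $u=0$, and never when $u=\pm1$. With the weight $f=|u'|-|u|$, the argument of $M$ changes by $\Delta=|\sum u_i'|-|\sum u_i|$. If $n'$ is the number of noisy inputs, dominated convergence gives
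\[
\E_m\Delta=\epsilon\sqrt{2/\pi}\;\E_m\big(\sqrt{n'}\,1_{s=0}\big)+o(\epsilon),\qquad \E_m\Delta^2=O(\epsilon^2).
\]
By (R2), $\Phi$ changes by $\epsilon\sqrt{2/\pi}\,G(\alpha)+o(\epsilon)$, where
\[
G(\alpha)=\frac d2\,\E_2\big(\sqrt{n'}\,1_{s=0}\big)-\E_d\big(\sqrt{n'}\,1_{s=0}\big).
\]
When $|u_1|<1$, the conditions $u_1+[s-u_1]=0$ and $s=0$ are equivalent. Let $n$ be the number of non-integer inputs of the site. Then (\ref{sitelink}) gives
\[
G(0)=\E_d\Big(\Big(\frac n{\sqrt2}-\sqrt n\Big)1_{s=0}\Big),\qquad
G'(0)=d\,\E_d\Big(\big(1+\sqrt n-\sqrt{n+1}\big)1_{s=0,\,u_1=0}\Big).
\]
On $s=0$ one cannot have $n=1$, so both integrands are non-negative. If $d$ is even, the inputs $(x,-x,\dots,x,-x)$ have positive probability and $n\ge4$, so $G(0)>0$. If $d$ is odd, $k$ is even and $0$ is an atom of $\overline P$. The inputs $(0,x,-x,\dots,x,-x)$ then show that $G'(0)>0$. In both cases $G(\alpha)>0$ for some $\alpha$, against optimality. This proves Theorem \ref{T1}(b).

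Assume from now on that $P$ is not integer. The support $\Lambda$ of $\overline P$ is closed, symmetric, and stable under $(u_1,\dots,u_k)\mapsto[\sum u_i]$. As $\overline P$ has an atomless part, $\Lambda$ contains distinct points $y,z$ arbitrarily close to each other. For $x\in\Lambda$ we have $[x\pm(y-z)]\in\Lambda$. For odd $k$ this is seen by completing the sum with opposite pairs. For even $k$ one first notes that $0$ and $y-z$ belong to $\Lambda$. Hence $\Lambda=[-1,1]$. Since there are at most three atoms, this is also the support of the atomless part.

\subsection{One more step improves the energy}

We add a level with a large parameter $\nu$, as is done for the Sherrington--Kirkpatrick model in \cite{ACZ}. Here the new level rounds some of the values to $\pm1$. Let $t(u)$ be the distance from $u$ to $\Z$, and $\varphi(t)=1-e^{-t}$. At level $r$ we mark the message with probability $\varphi(t(u))$. At level $r+1$ an unmarked value is kept, and a marked one is replaced by $u'=\pm1$, with masses $\sinh(\nu(1\pm u))/\sinh2\nu$. These masses preserve the integrals of $e^{\nu u}$ and of $e^{-\nu u}$. Their sum is $\cosh\nu u/\cosh\nu\le\min(1,2e^{-\nu t(u)})$. We use again the weight $|u'|-|u|$.

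Take $m$ inputs, and put $t_i=t(u_i)$ and $\tau=\sum t_i$. The integral of $e^{\nu|\sum u_i'|}$ over the new level is $2\cosh\nu s-R$, where $R$ is the integral of $e^{-\nu|\sum u_i'|}$. We have $0\le R\le e^{-\nu|s|}$, and $R\le2e^{-\nu t_i}$ for every marked $i$. So at level $r$ the function $F$ becomes $F+\Delta$. If no input is marked, $\Delta=0$. If input $i$ is marked,
\[
0\le\Delta\le K(s):=\frac1\nu\log\big(1+e^{-2\nu|s|}\big),\qquad K(s)-\Delta\le\frac2\nu e^{-\nu t_i}e^{-\nu|s|}.
\]
Call a quantity \emph{negligible} if it is bounded by a constant times $\nu^{-2}e^{-\nu|s|}1_{\tau>0}$. Its mean is then $o(\nu^{-2})$, because $\PP_m(s=0,\tau>0)=0$ by Theorem \ref{T1}(b). Both $\Delta^2$ and $|s|K(s)1_{\tau>0}$ are negligible. Since $\varphi(t)e^{-\nu t}\le1/\nu$, the average of $\Delta$ over the marks is $K(s)\varphi(\tau)$ up to a negligible term. By (R2), $M(F)$ therefore changes by
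\[
\E_m\big(K(s)\varphi(\tau)\big)+o(\nu^{-2}).
\]

For the link, $|\tau-2t_1|\le|s|$, so we may replace $\varphi(\tau)$ by $\varphi(2t_1)$. Now apply (\ref{sitelink}), noting that $|u_1+[s-u_1]|\le|s|$ and that $K$ decreases with $|s|$. The change of $\Phi$ is at least
\begin{equation}\label{gain}
\E_d\big(K(s)D\big)-o(\nu^{-2}),\qquad D=\frac12\sum_{i=1}^d\varphi(2t_i)-\varphi(\tau).
\end{equation}
The distance to $\Z$ is subadditive, so $2t_i\le\tau+|s|$. At most one index has $2t_i>\tau$. For $\tau>0$, concavity gives $\varphi(2t_i)\ge\min(2t_i,\tau)\,\varphi(\tau)/\tau$. It follows that $D\ge-\frac12|s|1_{\tau>0}$, and the negative part of $K(s)D$ is negligible.

It remains to find a positive contribution of order $\nu^{-2}$. At the point $(-\frac14,\frac12,-\frac14,0,\dots,0)$ we have $D=\varphi(\frac12)-\frac12\varphi(1)>0$. Let $\rho$ be the image, under $-(u_2+\dots+u_d)$, of the restriction of $\overline P^{\otimes k}$ to a small neighbourhood $\mathcal N$ of $(\frac12,-\frac14,0,\dots,0)$. It is non-zero because $\Lambda=[-1,1]$. Since $P$ is a symmetric solution, $\overline P\ge c\rho$ for some $c>0$. Therefore
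\[
\PP_d\big((u_2,\dots,u_d)\in\mathcal N,\ |s|\le1/\nu\big)\ge c'\,(\rho\otimes\rho)\big(|x-y|\le1/\nu\big)\ge c''/\nu ,
\]
by the Cauchy--Schwarz inequality over intervals of length $1/\nu$. For large $\nu$, on this event $D$ is bounded below by a positive constant and $K(s)\ge\nu^{-1}\log(1+e^{-2})$. Thus (\ref{gain}) is positive for large $\nu$, and $U_{r+1}>U_r$. This completes the proof of Theorem \ref{T1}.

\section{Solutions with integer fields}\label{int}

\begin{proposition}\label{P}
Suppose that $r=0$, or that $U_r>U_{r-1}$ and $d$ is three or even. Then no optimal $r$ step solution is integer.
\end{proposition}

Theorem \ref{T2} follows by induction. Suppose that $r=0$ or $U_r>U_{r-1}$. Lemmas \ref{comp} and \ref{sol} give an optimal solution. No such solution is integer, so Theorem \ref{T1}(c) gives the atomless part and $U_{r+1}>U_r$. If we had $U_r^\Z=U_r$, the same two lemmas would give an integer optimal solution.

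To prove the proposition, let $P$ be an integer optimal solution. It is not concentrated on $0$. Indeed that trial has $\Phi=-d/2$, while the RS trial with a small total mass $p$ on $\pm1$ has $\Phi=-d/2+d(d-2)p^2/2+O(p^3)$. So the support $\Lambda$ is $\{-1,0,1\}$ or, only for odd $k$, $\{-1,1\}$. A \emph{cell} is an interval between consecutive points of $\Lambda$. It has length $\ell=1$ or $2$, and we label it by its midpoint $m$. A sum of $k-1$ elements of $\Lambda$ lies in $\ell\Z$. With $\mu=\mu_r$, define the signed measure
\begin{equation}\label{xi}
\xi_m=\delta_m-\frac{\delta_{m-\ell/2}+\delta_{m+\ell/2}}{2\cosh(\mu\ell/2)} .
\end{equation}
We shall improve $\Phi$ by moving weight to the midpoints along these measures.

\subsection{The replica symmetric case}

Here $\mu=0$. The integral $\int|x+y|\,\xi_m(dx)$ vanishes unless $-y$ is interior to the cell, and equals $-\ell/2$ for $y=-m$. Put $v_m=\Var(1_{u>m})=v_{-m}>0$, and replace $P$ by $P+\epsilon\sum_mv_m\xi_m$ with $\epsilon>0$ small. The terms $|u_i|$ cancel in (\ref{Phi}), and the terms linear in $\epsilon$ vanish. Writing $S_j$ for a sum of $j$ independent values, we find that $\Phi$ changes by
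\[
\frac{d\ell\epsilon^2}4\sum_mv_m\Big(k\sum_{m'}\PP(S_{k-1}=m-m')\,v_{m'}-v_m\Big)+O(\epsilon^3).
\]
Since $P$ is a solution, $v_m=\Var(1_{S_k>m})$. The Efron--Stein inequality \cite{ES} for this function says precisely that the bracket is non-negative. Equality would require $1_{S_k>m}$ to be a sum of functions of one input each. Such a sum with values in $\{0,1\}$ depends on at most one input, whereas our function is symmetric in its $k\ge2$ inputs and not constant. So $\Phi$ increases, for every $k\ge2$.

\subsection{Vanishing complexity and its consequences}\label{zero}

Now let $r\ge1$. We call $\cB=\cF_{r-1}$ the \emph{background}, and write $Q$ for the original law of a value given its background. With positive probability $Q$ is not a point mass, since otherwise $\Phi\le U_{r-1}$. All entropies and mutual informations below are conditional on $\cB$ and are computed in the reweighted law.

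An \emph{observed message} is a message together with a possibly random function $y$ of its variables. Inserting $y$ as a level between $r-1$ and $r$ gives an $(r+1)$ step message, which we require to be symmetric. For two independent observed messages, reweighted by $F(u_A,u_B)$, put
\[
\langle A,B\rangle=I(y_A;y_B).
\]
\emph{This form is positive semidefinite.} To see it, give the inserted level a parameter $\lambda\in(\mu_{r-1},\mu]$, and let $A^\circ$ be $A$ with a constant observation. The kernel $V(A-A^\circ,B-B^\circ)$ is negative semidefinite for $\lambda<\mu$ by Lemma \ref{pos}. It vanishes at $\lambda=\mu$, where the two levels merge. By (R3) its derivative there is $\langle A,B\rangle/\mu^2$, which proves the claim. We write $\|\cdot\|$ for the associated seminorm.

Consider a path of $n$ sites, with one input at each end, $x$ and $x'$, and $k-1$ side inputs at each site, all of type $P$. Iterating from $x'$ through the $n$ sites produces a value $H(x')$ and a sum $W'(x')$ of $n$ terms $F$. Both depend also on the side inputs. We reweight by
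\begin{equation}\label{W}
W=F(x,H(x'))+W'(x').
\end{equation}
By (\ref{Fid}), the same $W$ is obtained by iterating from both ends up to any link of the path. Define
\[
a_n=k^n\,I(x;x'\mid\text{side inputs}).
\]
Let $A_n$ be the output of $n$ iterations with all its inputs observed, and $A_n'$ the same message with only the side inputs observed. Put $\eta_n=k^n(A_n-A_n')$. The chain rule for information gives
\begin{equation}\label{hankel}
\langle\eta_n,\eta_{n'}\rangle=a_{n+n'} .
\end{equation}
We now show that $a_n$ grows exponentially along even $n$.

Under $\PP_d$ let $c_j=I(u_1;u_2\mid u_3,\dots,u_{j+2})$, for $0\le j\le k-1$. Then $a_1=kc_{k-1}$. By (\ref{sitelink}), the chain rule and exchangeability,
\[
a_0=I(u_1;u_2,\dots,u_d)=\sum_jc_j .
\]
Optimality gives $\partial\Phi/\partial\mu=0$, the condition of zero complexity. Let us express it by (R3). The relative entropy of the link is $a_0+2\kappa$, where $\kappa$ is that of one marginal. The relative entropy of the site is $\sum_{i=1}^kI(u_{i+1};u_1,\dots,u_i)+d\kappa$, with the same $\kappa$ by (\ref{sitelink}). So the condition reads
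\begin{equation}\label{zerocomp}
\sum_j(k-j)\,c_j=\frac d2\sum_jc_j .
\end{equation}

We borrow from coding theory \cite{EXIT} the device of revealing each of $u_3,\dots,u_d$ independently with probability $p$. The information between $u_1$ and $u_2$, given what is revealed, is
\[
\gamma(p)=\sum_j\binom{k-1}jp^j(1-p)^{k-1-j}c_j .
\]
One has $\gamma(1)=a_1/k$ and $\int_0^1\gamma=a_0/k$, while (\ref{zerocomp}) becomes $\int_0^1(p-\frac12)\gamma=0$. Two integrations by parts then give
\begin{equation}\label{a1a0}
a_1-a_0=k\int_0^1p^2(1-p)\,\gamma''(p)\,dp .
\end{equation}

\emph{Connectivity three.} The function $\gamma$ is affine, so $a_1=a_0$, and by (\ref{hankel}) $a_2-a_0=\|\eta_1-\eta_0\|^2$. Appendix C shows that this is strictly positive.

\emph{Even connectivity.} Split the inputs into two halves, one containing $u_1,u_2$ and the other $u_3,u_4$. By (\ref{Fid}), the site is a link between the two half sums, taken without truncation. For $\mathcal I\subset\{1,2\}$, let $B_{\mathcal I,p}$ be the sum of $d/2$ inputs reweighted by $F$, in which we observe the inputs in $\mathcal I$, and each input other than $u_1,u_2$ with probability $p$. Put
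\[
\zeta_p=\sum_{\mathcal I\subset\{1,2\}}(-1)^{|\mathcal I|}B_{\mathcal I,p}.
\]
The quantity $\gamma''(p)/((k-1)(k-2))$ is minus the alternating sum, over the subsets of $\{u_1,u_2,u_3,u_4\}$, of the joint entropy of the subset and of the other revealed inputs. The entropy of one half alone cancels in this sum. We may thus replace minus the joint entropy by the mutual information between the halves, which gives
\[
\gamma''(p)=(k-1)(k-2)\,\|\zeta_p\|^2\ge0 .
\]
Appendix C shows that $\|\zeta_0\|>0$. So $a_1>a_0$ by (\ref{a1a0}), and $a_1^2\le a_0a_2$ gives $a_2>a_0$ again.

In both cases (\ref{hankel}) and the Cauchy--Schwarz inequality give $a_{2n}^2\le a_{2n-2}\,a_{2n+2}$. Hence $a_0>0$ and
\begin{equation}\label{growth}
a_{2n}\ge a_0\,(a_2/a_0)^n,\qquad a_2/a_0>1 .
\end{equation}
This is an instability of the kind studied in \cite{bugs}. We must still turn it into a gain of energy without adding a level.

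\subsection{Instability towards non-integer fields}

The map $H$ in (\ref{W}) is composed of translations by elements of $\ell\Z$ and of truncations. On each cell it is therefore either constant, with value in $\Lambda$, or a translation onto a cell. Call the path \emph{open} if $H$ is not constant on $[-1,1]$; this depends only on the side inputs. If the path is not open, $W$ is a function of $x$ plus a function of $x'$, so the ends are independent given $\cB$ and the side inputs. Thus
\begin{equation}\label{aopen}
a_n\le k^n\,\PP_W(\text{open})\,\log3 .
\end{equation}

Let $q_m(Q)$ be the smaller of the masses that $Q$ gives to the two ends of cell $m$. We claim that $\E q_m(Q)>0$ for every cell. Say that a pair $(a,b)$ \emph{occurs} if, with positive probability, $Q$ charges both $a$ and $b$. The occurring pairs include $(a,a)$ for $a\in\Lambda$, and some pair with $a\ne b$. They are stable under exchange, under change of sign and, since $\Psi P=P$, under truncated sums of $k$ pairs. For $\Lambda=\{-1,1\}$ the claim is immediate. Otherwise, if $(-1,1)$ occurs, adding $(1,1)$ and copies of $(0,0)$ gives $(0,1)$. So $(0,1)$ and $(-1,0)$ occur in all cases.

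Define
\[
\xi_Q(dx)=e^{\mu|x|}\sum_mq_m(Q)\,\xi_m(dx).
\]
For small $\epsilon>0$, uniformly in $Q$, the measure $Q+\epsilon\xi_Q$ is positive. By (\ref{xi}), $\int e^{\mu|x+y|}\xi_m(dx)$ vanishes unless $-y$ is interior to cell $m$, and equals $-\tanh(\mu\ell/2)$ for $y=-m$.

Let $Z(Q,Q')$ be the integral of $e^{\mu W}$ over the last level of the path, with measures $Q,Q'$ at the ends. As $H$ maps $\Lambda$ into itself, $Z(\xi_Q,Q')=0$, and likewise at the other end. A single perturbed input is thus invisible. For two of them we get
\begin{align*}
b_n&:=-k^n\,\E_W\frac{Z(\xi_Q,\xi_{Q'})}{Z(Q,Q')}\\
&\phantom{:}=k^n\sum_{m,m'}\E_W\Big(\omega_{mm'}\,q_m(Q)\,q_{m'}(Q')\,1_{H(m')=-m}\Big).
\end{align*}
The factors $\omega_{mm'}$ lie between positive constants independent of $n$, because changing $x$ and $x'$ changes $W$ by a bounded amount. For the same reason $\PP_W$ is comparable, uniformly in $n$, to a law in which the two ends have type $P$ and are independent of each other and of the side inputs. An open path has $H(m')=-m$ for some $m,m'$. With (\ref{aopen}) this gives, for a constant $C$,
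\begin{equation}\label{ab}
a_n\le Cb_n,\qquad 0\le b_n\le Ck^n .
\end{equation}

Fix $z_0,\dots,z_L\ge0$ and build the following weighted message. At level $0$ choose $n$ uniformly in $\{0,\dots,L\}$. Take an input whose last level measure is $Q+\epsilon(L+1)z_nk^n\xi_Q$, pass it through $n$ sites with side inputs of type $P$, and give it the weight $W'$. This is an $r$ step trial, and at $\epsilon=0$ it has type $P$.

In each term of (\ref{Phi}), the integral over the last level is a polynomial in $\epsilon$ with no linear term. Its quadratic term is a sum over pairs of branches. Two branches of lengths $n,n'$ form a path of $n+n'$ sites in the link term. In the site term there are $dk/2$ pairs, each forming a path of $n+n'+1$ sites, and by (R1) the other branches act as side inputs of type $P$. By (R2), $\Phi$ changes by
\[
\frac{d\,\epsilon^2}{2\mu}\sum_{n,n'}z_nz_{n'}\,\big(b_{n+n'+1}-b_{n+n'}\big)+O(\epsilon^3).
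\]
By optimality the sum is at most zero. Take $z_n=(\theta/2)^n/n!$ with $\theta\ge0$, and let $L\to\infty$. The entire function $b(\theta)=\sum_nb_n\theta^n/n!$ then satisfies $b'(\theta)\le b(\theta)$, so $b(\theta)\le b_0e^\theta$. Choosing $\theta=n\ge1$ yields
\[
b_n\le b_0\,n!\,(e/n)^n\le e\,b_0\sqrt n .
\]
This contradicts (\ref{growth}) and (\ref{ab}). Proposition \ref{P} and Theorem \ref{T2} are proved.

\section{Conclusion}\label{concl}

For connectivity three or even, the disagreement between the integer computation and the $T\to0$ limit is present at every finite level of RSB. In the energy it disappears in the limit, at every connectivity $d\ge3$, since Theorem \ref{T1}(a) gives $\sum_r(U_r-U_r^\Z)\le U-U_0^\Z$. The expectation of \cite{MP} is thus correct for the energy, and on the lattices of Theorem \ref{T2} it cannot be strengthened to any finite number of steps.

Several questions are not settled here. For odd $d\ge5$ and $r\ge1$ we cannot exclude an integer optimal solution; the only missing step is the sign of the integral in (\ref{a1a0}). We have shown that the continuous part has no atoms, but not that it has a density. Finally, we have not shown that its mass tends to zero as $r\to\infty$. That stronger form of the conjecture of \cite{MP} remains open.

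\section*{Appendix A: Positivity and existence of solutions}

Lemma \ref{pos} is the positivity which underlies the interpolation bounds \cite{interp}; we recall the argument. For $\beta>\mu_r$, the function $W=\beta^{-1}\log(1+\tanh\beta u_A\tanh\beta u_B)$ is within $2\beta^{-1}\log2$ of $F(u_A,u_B)$. Let $w_\alpha$ be the weights of the Ruelle cascade with parameters $\mu_j/\beta$ (a single weight if $r=0$). Generate each message independently along the tree of the cascade, with level $0$ at the root. By Theorem 2.9 of \cite{book}, $\beta M(W)=\E\log\sum_\alpha w_\alpha e^{\beta W^\alpha}$. Expanding the logarithm,
\begin{gather*}
\beta M(W)=-\sum_{n\ge1}\frac{(-1)^n}n\,\E\sum_{\alpha_1,\dots,\alpha_n}w_{\alpha_1}\cdots w_{\alpha_n}\,\chi_{\vec\alpha}(A)\,\chi_{\vec\alpha}(B),\\
\chi_{\vec\alpha}(A)=\E\prod_{i=1}^n\tanh\beta u_A^{\alpha_i}.
\end{gather*}
The series converges since the values are bounded. The odd terms vanish by symmetry, so this kernel is negative semidefinite. Letting $\beta\to\infty$ proves the lemma.

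We turn to Lemma \ref{sol}. Let $P$ be optimal. By (\ref{Fid}) and (R1), the derivative of $\Phi$ along the level $0$ mixture from $P$ towards $P'$ is $d\,V(P'-P,P-\Psi P)$. It is at most zero. Taking $P'=\Psi P$ and using Lemma \ref{pos}, we get $V(P-\Psi P,P-\Psi P)=0$.

Write $A\sim B$ if $V(A,C)=V(B,C)$ for all symmetric bounded messages $C$. By the Cauchy--Schwarz inequality, $P\sim\Psi P$. By (\ref{Fid}) and (R1), $M(F(u_1,\dots,u_m))$ is unchanged when one of its symmetric inputs is replaced by an equivalent one. Hence a trial type $A\sim P$ has the same energy as $P$. It also satisfies $\Psi A\sim\Psi P\sim P$, because
\[
V(\Psi A,C)=M\big(F([u_C],u_1,\dots,u_k)\big)-M\big(F(u_1,\dots,u_k)\big)
\]
with $u_1,\dots,u_k$ of type $A$. The trial types equivalent to $P$ form a non-empty, weakly compact, convex set. So do the integer ones among them, if $P$ is integer. The map $\Psi$ is continuous and preserves these sets, and the Schauder--Tychonoff theorem gives a fixed point.

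\section*{Appendix B: A large parameter at the last level}

We prove Lemma \ref{comp}. For an $r$ step trial with $r\ge1$ and $\mu_r=\nu$, put
\[
g_\pm=\frac1\nu\log\E\big(e^{\nu(\pm u-|u|)}\mid\cF_{r-1}\big)\in[-2,0],\qquad v=\frac{g_+-g_-}2\in[-1,1].
\]
Since $e^{\nu g_+}+e^{\nu g_-}\ge1$, we have $g_\pm=\pm v-|v|+O(1/\nu)$. Now $e^{\nu F}=\max_\pm\prod_ie^{\nu(\pm u_i-|u_i|)}$, and a maximum of two positive terms is within a factor $2$ of their sum. Integrating the last level thus turns $F(u_1,\dots,u_m)$ into $F(v_1,\dots,v_m)+O(1/\nu)$. So $\Phi$ is within $C_d/\nu$ of the energy of the $(r-1)$ step trial with value $v$.

Conversely, start from any trial with value $v_0$. Add a level with parameter $\nu$, at which $u=\pm1$ with probabilities proportional to $e^{\pm\nu v_0}$. The new trial is integer and has $v=v_0+O(1/\nu)$. Letting $\nu\to\infty$ gives $U_r\le U^\Z_{r+1}$.

If $U_r>U_{r-1}$, the bound $\Phi\le U_{r-1}+C_d/\mu_r$ shows that $\mu_r$ stays bounded along a sequence with $\Phi\to U_r$. The space of trial types is weakly compact, and $\Phi$ extends continuously to $0\le\mu_1\le\dots\le\mu_r$. At a limit point all these inequalities are strict, since otherwise two levels merge and $\Phi\le U_{r-1}$. For $r=0$ compactness alone suffices.

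\section*{Appendix C: The two strict inequalities}

We keep the notation of sect.~\ref{zero}. Let $\zeta=\sum_ie_iA_i$ with $\sum_ie_i=0$, where the $A_i$ are observations $y_i$ of one message with values in $\Lambda'=\{-L,\dots,L\}$. For $v\in\Lambda'$ let $\E^v$ denote this message reweighted by $F(v,u)$. We claim that $\|\zeta\|=0$ implies
\begin{equation}\label{probe}
\sum_ie_i\,\E^v\Big(\E^v(g(u)\mid y_i,\cB)\;\E^v(g'(u)\mid y_i,\cB)\Big)=0
\end{equation}
for all $v\in\Lambda'$ and all functions $g,g'$.

To prove it, pair $\zeta$ with a test message whose value $v$ is drawn at the last level from a fixed law $Q_0$ with support $\Lambda'$. Its observation is a sign with mean $\epsilon\psi(v)$. We symmetrise it by a sign at level $0$, which has no effect on the pairing since the $A_i$ are symmetric. In the reweighted law put $g(u)=\E(\psi(v)\mid u,\cB)$, a function of $u$ alone. The pairing with $A_i$ is
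\[
\frac{\epsilon^2}2\,\E\Var\big(\E(g(u)\mid y_i,\cB)\mid\cB\big)+O(\epsilon^4).
\]
The matrix $(e^{\mu|u-v|})_{u,v\in\Lambda'}$ has determinant $(1-e^{2\mu})^{2L}\ne0$, so every function $g$ arises from some $\psi$. The pairing with $\zeta$ vanishes by the Cauchy--Schwarz inequality. Keeping $g$ fixed and letting $Q_0\to\delta_v$ gives (\ref{probe}) for $g'=g$. Polarisation gives the general case.

\emph{Even connectivity.} Take $\zeta=\zeta_0$, $v=L=d/2$ and $g(u)=g'(u)=u^2$. The total reweighting of the $d/2$ inputs is by $\sum_i(u_i-|u_i|)$, so they remain independent. The left side of (\ref{probe}) is the mean square of
\[
2\big(u_1-\E^v(u_1\mid\cB)\big)\big(u_2-\E^v(u_2\mid\cB)\big).
\]
This is positive, since $Q$ is not always a point mass. Hence $\|\zeta_0\|>0$.

\emph{Connectivity three.} The message is $[u_1+u_2]$. Up to a vector of seminorm zero, $\eta_1-\eta_0$ is the alternating sum of its observations through the four subsets of $\{u_1,u_2\}$. Take $v=0$, $g=1_{u=1}$ and $g'=1_{u=-1}$. Let $\pi$ be the law of $(u_1,u_2)$ given $\cB$ under $\PP_2$, and write $\pm$ for the events $[u_1+u_2]=\pm1$. The left side of (\ref{probe}) is the mean of
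\begin{equation}\label{last}
\pi(+)\,\pi(-)-\sum_{i=1,2}\E_\pi\big(\pi(+\mid u_i)\,\pi(-\mid u_i)\big).
\end{equation}
The term $i=2$ of the sum equals $z\alpha_+\alpha_-$, where $z=\pi(u_2=0)$ and $\alpha_\pm=\pi(u_1=\pm1\mid u_2=0)$; it is zero if $z=0$.

Take two independent samples $(u_1,u_2)$ and $(u_1',u_2')$ from $\pi$, and consider the event
\[
(u_1,u_1')=(-1,1),\qquad(u_2,u_2')\in\{(0,0),(-1,0),(0,1)\}.
\]
The law $\pi$ is a product measure times $e^{\mu|u_1+u_2|}$. By convexity of $|\cdot|$, the law of $u_1$ given $u_2$ increases stochastically with $u_2$. Our event therefore has probability at least
\[
\alpha_+\alpha_-\,z\,\big(z+\pi(u_2=-1)+\pi(u_2=1)\big)=z\alpha_+\alpha_- .
\]
The event obtained by exchanging the indices $1$ and $2$ bounds the term $i=1$ in the same way. A third event is $u_1=u_2=-1$, $u_1'=u_2'=1$. The three events are disjoint, and in each of them the first sample gives $-$ and the second gives $+$. So (\ref{last}) is at least $\pi(-1,-1)\,\pi(1,1)$.

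Finally, some pair $(a,b)$ with $a<b$ occurs, and its truncated sum with $(-b,-a)$ is $(-1,1)$. Thus, with positive probability, both inputs can take both values $\pm1$. The mean of (\ref{last}) is then positive, and $\|\eta_1-\eta_0\|>0$.

\end{document}
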